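# The Largest Expected ℓ₁ Distance under Sparse Projection: Geometric Weights for Ternary Data with p ≤ 1/2, and a Sparsity Transition at p = 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper selects the sparsity of a {0,±1} random projection by maximizing the expected ℓ₁ distance between projected points. We ask how far this distance can be raised by any real matrix of the same sparsity and Frobenius norm. The data differences have i.i.d. symmetric ternary entries that vanish with probability $p$, possibly with Gaussian noise added.

Without noise and for $0<p\le1/2$, we solve the problem exactly for every sparsity $k$. Up to signs and order, the only optimal row is proportional to $(1,p,\dots,p^{k-1})$, and this range of $p$ cannot be enlarged. For $p\ge2/3$, no matrix reaches the level of the Gaussian limit, and approaching it within $\varepsilon$ requires polynomially many nonzero entries in $1/\varepsilon$. For each fixed $p<2/3$, the Gaussian level can be exceeded. Without noise, $O(\log^2(1/\varepsilon))$ entries then come within $\varepsilon$ of the optimum. With noise, the optimum is attained with a number of entries independent of the dimension, and we find the exact rate at which this number diverges as $p\uparrow2/3$.

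## 1 Introduction

Random projection reduces dimension while approximately preserving ℓ₂ distances (Johnson & Lindenstrauss, 1984), and it can be implemented cheaply with sparse sign matrices (Achlioptas, 2003). Lu et al. (2013) proposed choosing their sparsity so as to maximize the expected ℓ₁ distance between projected points.

The paper we start from (Source) develops this criterion for ternary and Gaussian mixture differences. For ternary differences, it proves that one nonzero entry per row is best when the probability $p$ of a zero is at most $0.188$. Its computations extend this to $p\le1/3$, and suggest that about twenty entries suffice otherwise.

Those conclusions concern rows whose nonzero entries have equal magnitude. They leave open whether sparse sign matrices are optimal among sparse matrices, and whether a finite optimal sparsity exists once the magnitudes are free. We answer both questions in the same data models.

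The underlying problem is to maximize $\mathbb E|\sum a_ix_i|$ over unit vectors $\mathbf a$. The corresponding minimum is a Khinchin constant. It was found by Szarek (1976) and Haagerup (1981) for random signs; see Havrilla & Tkocz (2020) for ternary variables with $p\ge1/2$. Recent refinements (Xie, 2026; Yu, 2026) concern random signs, for which the maximum is trivially 1.

The closest upper bound we know is the classical comparison of Gini's mean difference with the standard deviation (Plackett, 1947; Glasser, 1962). It yields the case $p=1/2$ of our Theorem 1, but it needs a difference of two i.i.d. variables. A ternary variable with $p<1/2$ has no such representation, because its characteristic function takes negative values. We instead construct a coupling of three copies of the data, and evaluate it in the manner of Kalai's (2002) Fourier proof of Arrow's theorem.

Our contributions are the following.

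- For symmetric ternary data with $0<p\le1/2$, we prove the sharp inequality
$$\Big(\mathbb E\Big|\sum_{i=1}^k a_ix_i\Big|\Big)^2\le\frac{1-p^{2k}}{1+p}\;\mathbb E\Big(\sum_{i=1}^k a_ix_i\Big)^2,$$
with equality only for geometric weights. Thus two unequal entries already beat one entry, for every positive $p$ in the range where Source recommends one.
- For ternary data, we show that the sparsity needed for accuracy $\varepsilon$ changes from polylogarithmic to at least polynomial in $1/\varepsilon$ at $p=2/3$.
- For the Gaussian mixture model with positive noise, we prove that a finite optimal sparsity exists if and only if $p<2/3$. At a fixed noise level, we determine its asymptotic value as $p\uparrow2/3$.

All our results concern expected distance. We make no claim about classification accuracy and report no experiments.

## 2 Problem Formulation

This section specifies the matrices and the data, and then reduces the problem to one row. Proofs are given in Appendix A. Unless stated otherwise, the positive constants $c,C$ depend only on the parameters $p,\sigma$ defined below.

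### 2.1 The class of sparse matrices

**Definition 1** (normalized $k$-sparse matrix). Let $1\le k\le n$. A deterministic or random matrix $\mathbf R\in\mathbb R^{m\times n}$, independent of the data, is *normalized $k$-sparse* if

- each row has at most $k$ nonzero entries;
- $\mathbb E\|\mathbf R\|_F^2\le n$.

The matrices of Source, with $k$ entries $\pm\sqrt{n/(mk)}$ per row, belong to this class. The second condition holds for every matrix that preserves squared ℓ₂ distances in expectation.

### 2.2 The distribution of original data

Let $\mathbf x$ be the difference between two data points. Fix $0<p<1$ and put $\theta=1-p$. Let the $X_i$ take the values $-1,0,1$ with probabilities $\theta/2,p,\theta/2$, and let the $Z_i$ be standard Gaussian, all independent. We assume
$$x_i=X_i+\sigma Z_i,\qquad v:=\mathbb Ex_i^2=\theta+\sigma^2 .$$

The case $\sigma=0$ is Source's model for differences of two-point data, and $\sigma>0$ is its Gaussian mixture model. We have scaled its parameter $\mu$ to 1. As there, $p$ is a free parameter. Two i.i.d. bits give $p\ge1/2$, with equality for balanced bits, so smaller values describe pairs that disagree more often than by chance.

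### 2.3 The ℓ₁ distance model

For a unit vector $\mathbf a\in\mathbb R^k$, let $D(\mathbf a)=\mathbb E|\sum a_ix_i|$. Define
$$D_k=\max_{\mathbf a\in\mathbb R^k,\ \|\mathbf a\|_2=1}D(\mathbf a),\qquad D_\infty=\sup_kD_k,\qquad\gamma=\sqrt{2v/\pi}.$$

By the central limit theorem, equal weights approach the *Gaussian level* $\gamma$, so $D_\infty\ge\gamma$. The *optimal sparsity* $k^*$ is the least $k$ with $D_k=D_\infty$, and $k^*=\infty$ if there is none.

**Lemma 1.** The maximum of $\mathbb E\|\mathbf R\mathbf x\|_1$ over normalized $k$-sparse matrices is $\sqrt{mn}\,D_k$. It is attained by a random matrix that preserves squared ℓ₂ distances in expectation. If $m\le n$ and $2^{k-1}$ divides $n$, it is also attained by a matrix with orthogonal rows.

## 3 The Optimal ℓ₁ Distance with Two-Point Distributed Data

We first give the exact optimum for $p\le1/2$, and then describe what happens for larger $p$.

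### 3.1 Theoretical analysis

**Theorem 1.** Let $\sigma=0$ and $0<p\le1/2$. For every $k\ge1$,
$$D_k=\sqrt{\frac{1-p}{1+p}\,\big(1-p^{2k}\big)}.\tag{1}$$
Up to signs and permutations, the unique maximizer is the unit vector proportional to $(1,p,\dots,p^{k-1})$.

**Theorem 2.** Let $\sigma=0$. Then the following properties hold.

**(P1)** For every $p\in(0,1)$, we have $D_k\le\sqrt{1-p^{2k}}\,D_\infty$. In particular, $k^*=\infty$.

**(P2)** If $p>1/2$, then $\sqrt{\theta/(1+p)}<D_\infty\le\sqrt{2\theta/3}$. In particular, equation 1 fails for large $k$.

**(P3)** If $1/2<p<2/3$, then $D_\infty>\gamma$ and $D_\infty-D_k\le Ce^{-c\sqrt k}$.

The next lower bound applies to both data models.

**Theorem 3.** Let $\sigma\ge0$ and $2/3\le p<1$. Then $D_\infty=\gamma$, and for every $k$,
$$\gamma-D_k\ge\begin{cases}c/k^2,&p=2/3,\\ c/k,&p>2/3.\end{cases}$$
For $\sigma>0$, equal weights attain these orders.

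For $\sigma=0$ and fixed $p$, the least $k$ with $D_k\ge(1-\varepsilon)D_\infty$ therefore behaves as follows when $\varepsilon\to0$.

| Range | Required sparsity |
|---|---|
| $0<p\le1/2$ | exactly $\lceil\log(2\varepsilon-\varepsilon^2)/(2\log p)\rceil$ |
| $1/2<p<2/3$ | $\Omega(\log(1/\varepsilon))$ and $O(\log^2(1/\varepsilon))$ |
| $p=2/3$ | $\Omega(\varepsilon^{-1/2})$ |
| $2/3<p<1$ | $\Omega(\varepsilon^{-1})$ |

### 3.2 Numerical analysis

Evaluating equation 1 gives the values below. The column $D_1$ corresponds to one nonzero entry per row.

| $p$ | $D_1$ | $D_2$ | $D_3$ | $D_\infty$ | $\gamma$ |
|---|---|---|---|---|---|
| $0.188$ | 0.8120 | 0.8262 | 0.8267 | 0.8267 | 0.7190 |
| $1/3$ | 0.6667 | 0.7027 | 0.7066 | 0.7071 | 0.6515 |
| $1/2$ | 0.5000 | 0.5590 | 0.5728 | 0.5774 | 0.5642 |

For balanced bits, the weights $(4,2,1)/\sqrt{21}$ already exceed the Gaussian level. For all $p\le1/2$, the supremum of the improvement over one entry is the factor $(1-p^2)^{-1/2}$.

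The effect on fluctuations is larger. The relative variance of $|\sum a_ix_i|$ is $v/D(\mathbf a)^2-1$. It equals $p/(1-p)$ for one entry and $\pi/2-1$ in the Gaussian limit, whereas its infimum for $p\le1/2$ is exactly $p$.

## 4 The Optimal ℓ₁ Distance with Gaussian Mixture Data

By P1, noiseless data always reward more entries. We now show that any amount of Gaussian noise ends this, provided $p<2/3$.

### 4.1 Theoretical analysis

**Theorem 4.** Let $\sigma>0$ and $0<p<1$. Then
$$k^*<\infty\iff D_\infty>\gamma\iff p<2/3 .$$
If $p\le1/2$, then also
$$\frac{1-p}{1+p}\le D_\infty^2\le\frac{1-p}{1+p}+\frac23\sigma^2.\tag{2}$$

**Theorem 5.** Fix $\sigma>0$ and let $p\uparrow2/3$. Then
$$k^*\sim\frac{2}{5(1+3\sigma^2)(2-3p)},\qquad\frac{D_\infty}{\gamma}-1\sim\frac{5(2-3p)^2}{32(1+3\sigma^2)}.\tag{3}$$
For $p$ sufficiently close to $2/3$, all but at most one of the entries of a maximizer in $\mathbb R^{k^*}$ have equal magnitude. The asymptotics in equation 3 also hold when only equal-magnitude rows are allowed.

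### 4.2 Numerical analysis

At the noise level $\sigma=1/3$ used in Source, equation 3 reads
$$k^*\sim\frac1{10\,(2/3-p)},\qquad\frac{D_\infty}\gamma-1\sim\frac{135}{128}\,(2/3-p)^2 .$$

Hence the maximizing sparsity can be finite and arbitrarily large, even for sign matrices. The relative gain over $\gamma$ is asymptotically only about $0.01/(k^*)^2$. This is consistent with the plateau observed numerically in Source.

## 5 Conclusion

For ternary differences with $p\le1/2$, geometric weights give the largest expected ℓ₁ distance among all normalized real matrices of a given sparsity. For $p\ge2/3$, in both data models, every such matrix stays below the Gaussian level. In the mixture model, the same threshold decides whether a finite optimal sparsity exists.

Two questions remain open for noiseless data with $1/2<p<2/3$. We have located $D_\infty$ only between $\gamma$ and $\sqrt{\pi/3}\,\gamma<1.024\,\gamma$, apart from the additional lower bound in P2. Our bounds on the required sparsity in that range also differ by a logarithmic factor.

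## References

- Source. The manuscript on sparse {0,±1}-matrix based random projection and its optimal sparsity for classification on which this work is based. The available copy shows no title or authors.
- D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.* 66, 2003.
- G. J. Glasser. Variance formulas for the mean difference and coefficient of concentration. *J. Amer. Statist. Assoc.* 57, 1962.
- U. Haagerup. The best constants in the Khintchine inequality. *Studia Math.* 70, 1981.
- A. Havrilla and T. Tkocz. Sharp Khinchin-type inequalities for symmetric discrete uniform random variables. arXiv:1912.13345, 2020.
- H. Huang. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. *Ann. of Math.* 190, 2019.
- W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
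- G. Kalai. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Adv. Appl. Math.* 29, 2002.
- W. Lu, W. Li, K. Kpalma and J. Ronsin. Sparse matrix-based random projection for classification. arXiv:1312.3522, 2013.
- R. L. Plackett. Limits of the ratio of mean range to standard deviation. *Biometrika* 34, 1947.
- S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.* 58, 1976.
- G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.
- X. Xie. Stability of Szarek's inequality with best constant. arXiv:2610.07526, 2026.
- L. Yu. A sharp small-coefficient variant of Khintchine's inequality and the sharp π/2 theorem. arXiv:2608.29703, 2026.

## A Appendix

Throughout, $\|\cdot\|$ is the Euclidean norm and $Z$ is an independent standard Gaussian variable.

Following Haagerup (1981), we use the identity $|y|=\frac2\pi\int_0^\infty(1-\cos yt)\,t^{-2}dt$. For a symmetric variable $W$ with characteristic function $\chi$, it gives
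$$\mathbb E|W|=\frac2\pi\int_0^\infty\frac{1-\chi(t)}{t^2}\,dt.\tag{4}$$
We also use $\chi(t)\ge1-t^2\,\mathbb EW^2/2$.

The characteristic function of $X_i$ is $\phi(u)=p+\theta\cos u$. Put $\delta=2-3p$. Near $u=0$,
$$L(u):=\log\phi(u)+\frac{\theta u^2}2=-\frac{\theta\delta}{24}u^4+\beta u^6+O(u^8),\qquad\beta=-\frac\theta{720}+\frac{\theta^2}{48}-\frac{\theta^3}{24}.\tag{5}$$
At $p=2/3$ we have $\beta=1/3240$.

For $p>1/2$, the function $\phi$ is positive and $L$ is defined everywhere. In that case equation 4 gives, for every unit vector $\mathbf a$,
$$D(\mathbf a)-\gamma=\frac2\pi\int_0^\infty e^{-vt^2/2}\,\frac{1-e^{\Sigma(t)}}{t^2}\,dt,\qquad\Sigma(t):=\sum_iL(a_it)\le\frac{\theta t^2}2.\tag{6}$$

### A.1 Proof of Lemma 1

*Proof.* Let $\mathbf r_1,\dots,\mathbf r_m$ be the rows of $\mathbf R$. Conditioning on $\mathbf R$ and applying Cauchy–Schwarz gives
$$\mathbb E\|\mathbf R\mathbf x\|_1\le D_k\,\mathbb E\sum_i\|\mathbf r_i\|\le\sqrt{mn}\,D_k .$$

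Let $\mathbf a$ attain $D_k$. In each row, place the entries of $\sqrt{n/m}\,\mathbf a$ at uniformly random distinct positions, with independent random signs. Then equality holds, and $\mathbb E\|\mathbf R\mathbf y\|^2=\|\mathbf y\|^2$ for every fixed $\mathbf y$.

For orthogonal rows, we use a weighted form of the recursion in Huang (2019):
$$\mathbf U_1=(a_1),\qquad\mathbf U_j=\begin{pmatrix}\mathbf U_{j-1}&a_j\mathbf I\\a_j\mathbf I&-\mathbf U_{j-1}\end{pmatrix}.$$
By induction, $\mathbf U_k$ is symmetric, $\mathbf U_k^2=\|\mathbf a\|^2\mathbf I$, and each row consists of $\pm a_1,\dots,\pm a_k$ and zeros. Take $m$ rows of the $n\times n$ block diagonal matrix with blocks $\sqrt{n/m}\,\mathbf U_k$. ∎

### A.2 Proof of Theorem 1

*Proof.* We prove the lower bound, the upper bound and uniqueness in turn. Write $\mathbf X=(X_1,\dots,X_k)$ and $g_i=\theta p^{i-1}$. The right side of equation 1 equals $\|\mathbf g\|$.

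**Lower bound.** Let $\ell(\mathbf X)$ be the first nonzero entry of $\mathbf X$, with $\ell(\mathbf 0)=0$. Then $\mathbb E[\ell(\mathbf X)X_i]=g_i$, so
$$\mathbb E|\mathbf g^\top\mathbf X|\ge\mathbb E[\ell(\mathbf X)\,\mathbf g^\top\mathbf X]=\|\mathbf g\|^2.\tag{7}$$
Hence $D_k\ge\|\mathbf g\|$.

**Upper bound.** Choose one of the triples
$$(0,0,0),\qquad(1,-1,0),\qquad(1,1,-1)$$
with respective probabilities $p^2$, $3p\theta$ and $\theta(1-2p)$. These numbers sum to 1, and they are nonnegative because $p\le1/2$. Permute the triple uniformly and multiply it by an independent random sign. Call the result $(\xi,\xi',\xi'')$.

Each component is symmetric and vanishes with probability $p^2+p\theta=p$, so it has the law of $X_i$. In both nonzero triples, the three pairwise products sum to $-1$. Therefore
$$\Pr(\xi=\xi'=0)=p^2,\qquad\mathbb E\,\xi\xi'=-\frac{1-p^2}3 .$$

The functions $e_0=1$, $e_1(\xi)=\xi/\sqrt\theta$ and $e_2(\xi)=(\xi^2-\theta)/\sqrt{p\theta}$ form an orthonormal basis for this law. By sign symmetry and the marginal laws, $\mathbb E\,e_i(\xi)e_j(\xi')=0$ for $i\ne j$. By the last display, the values for $i=j=0,1,2$ are $1$, $-(1+p)/3$ and $0$.

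Use independent copies of the triple in the $k$ coordinates to obtain $\mathbf X,\mathbf X',\mathbf X''$. For a unit vector $\mathbf a$, let $f(\mathbf X)=\operatorname{sgn}(\mathbf a^\top\mathbf X)$, with $\operatorname{sgn}0=0$. For $I\subseteq\{1,\dots,k\}$, put
$$\hat f(I)=\theta^{-|I|/2}\,\mathbb E\Big[f(\mathbf X)\prod_{i\in I}X_i\Big].$$
Expand $f$ in the product basis. Terms containing $e_2$ contribute nothing to the correlation, and $\hat f(I)=0$ for even $|I|$ because $f$ is odd. Thus
$$\mathbb E\,f(\mathbf X)f(\mathbf X')=-\sum_{|I|\text{ odd}}\Big(\frac{1+p}3\Big)^{|I|}\hat f(I)^2 .$$

For $y_1,y_2,y_3\in[-1,1]$ we have $y_1y_2+y_2y_3+y_3y_1\ge-1$. Indeed, the expression is affine in each variable, and the bound holds at the vertices. Apply it to the three values of $f$. With probability $p^{2k}$, all three vectors vanish and the expression equals 0. By exchangeability,
$$3\sum_{|I|\text{ odd}}\Big(\frac{1+p}3\Big)^{|I|}\hat f(I)^2\le1-p^{2k}.\tag{8}$$

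Let $b_i=\mathbb E[f(\mathbf X)X_i]$. Keeping only $|I|=1$ in equation 8 gives $(1+p)\|\mathbf b\|^2/\theta\le1-p^{2k}$, that is, $\|\mathbf b\|\le\|\mathbf g\|$. Hence $D(\mathbf a)=\mathbf a^\top\mathbf b\le\|\mathbf g\|$.

**Uniqueness.** Suppose equality holds, and arrange that $a_1\ge\dots\ge a_k\ge0$. Then $\mathbf b=\|\mathbf g\|\mathbf a$, and equation 8 forces $\hat f(I)=0$ whenever $|I|\ne1$.

Write $X_i=B_iS_i$, with independent Bernoulli$(\theta)$ variables $B_i$ and random signs $S_i$. When $B_i=0$, the value of $f$ does not depend on $S_i$. It follows that $\mathbb E[f\prod_{I}S_i]=\mathbb E[f\prod_IX_i]$ for every $I$, and so $\mathbb E[f\mid\mathbf S]=\mathbf b^\top\mathbf S$.

Given $B_1=\dots=B_j=0$, the variable $f$ has mean zero whatever $S_1,\dots,S_j$ are. Consequently,
$$\sum_{i\le j}b_i=\mathbb E[f\mid S_1=\dots=S_j=1]\le1-p^j=\sum_{i\le j}g_i .$$
Multiply by $b_j-b_{j+1}\ge0$, where $b_{k+1}=0$, and sum over $j$. This yields $\|\mathbf b\|^2\le\mathbf b^\top\mathbf g$. Since $\|\mathbf b\|=\|\mathbf g\|$, we conclude that $\mathbf b=\mathbf g$. ∎

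### A.3 Proof of Theorem 2

*Proof.* We treat the three properties in order.

**Proof of P1.** Let $\mathbf a,\mathbf a'$ attain $D_k,D_l$. Consider the concatenation $(c_1\mathbf a,c_2\mathbf a')$, where $c_1,c_2\ge0$ and $c_1^2+c_2^2=1$.

Condition on $\mathbf X=(X_1,\dots,X_k)$. By Jensen's inequality, the conditional absolute mean is at least $c_1|\mathbf a^\top\mathbf X|$. When $\mathbf X=\mathbf 0$, it equals $c_2D_l$. Hence $D_{k+l}\ge c_1D_k+c_2p^kD_l$. Optimizing over $c_1,c_2$ and letting $l\to\infty$ gives $D_\infty^2\ge D_k^2+p^{2k}D_\infty^2$.

**Proof of P2.** Choose $k$ with $p+\dots+p^{k-1}>1$. At $\mathbf X=(1,-1,\dots,-1)$ we have $\ell(\mathbf X)=1$ and $\mathbf g^\top\mathbf X<0$, so the inequality in equation 7 is strict. Thus $D_k>\|\mathbf g\|$, and P1 gives $D_\infty^2>\theta/(1+p)$.

For the upper bound, write $X_i=B_iY_i$. Here $B_i$ is Bernoulli$(2\theta)$, and $Y_i$ is an independent symmetric ternary variable with zero probability $1/2$. Theorem 1, applied conditionally on the $B_i$, gives
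$$D(\mathbf a)\le3^{-1/2}\,\mathbb E\Big(\sum_iB_ia_i^2\Big)^{1/2}\le\sqrt{2\theta/3}.$$

**Proof of P3.** Suppose that $D_\infty=\gamma$. Then every weighted ternary sum $W$ satisfies $\mathbb E|W|\le\sqrt{2\,\mathbb EW^2/\pi}$. By the central limit theorem, so does every such sum plus an independent centered Gaussian variable. This contradicts Theorem 4, whose proof does not use Theorem 2.

For the rate, we show that a maximizer has few entries at each scale. Let $\omega$ be uniform on $[0,2\pi]$, and put
$$\kappa=\theta\delta/24>0,\qquad\Phi(u)=\mathbb E\,\phi(u\cos\omega)\,\phi(u\sin\omega).$$
Since $\mathbb E(\cos^4\omega+\sin^4\omega)=3/4$, equation 5 gives
$$\log\Phi(u)=-\theta u^2/2-\tfrac34\kappa u^4+O(u^6).$$

Call four nonzero entries a *block* if their squares are within a factor 2 of one another. A block of norm $\tau$ has $\sum a_i^4\le\tau^2\max a_i^2\le\frac25\tau^4$. As $\frac34-\frac25>\frac14$, there is $u_0\in(0,1]$, depending only on $p$, such that
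$$\Phi(\tau t)\le e^{-\kappa(\tau t)^4/4}\prod_{i\in\text{block}}\phi(a_it)\qquad\text{for }0\le\tau t\le u_0.\tag{9}$$

The function $\Phi$ is continuous, and $0<\Phi(u)<1$ for $u>0$. Moreover, $\Phi(u)\le\mathbb E\,\phi(u\cos\omega)$, which tends to $p$ as $u\to\infty$ by the Riemann–Lebesgue lemma. So there is $\rho<1$ with $\Phi(u)\le\rho$ for all $u\ge u_0/2$.

Let $\mathbf a$ attain $D_n$, and let $\chi>0$ be the characteristic function of its sum. Suppose that $4N$ entries satisfy $y^2/2<a_i^2\le y^2$, where $0<y\le1$ and $N\ge1$. Group them into $N$ blocks, each of norm $\tau\in[\sqrt2y,2y]$. Replace each block by $(\tau\cos\omega,\tau\sin\omega,0,0)$, using independent angles. The result is a random unit vector in $\mathbb R^n$. Let $\bar\chi$ be the characteristic function of its sum, averaged over the angles.

For $t\le u_0/(2y)$, equation 9 gives $\bar\chi(t)\le e^{-\kappa y^4t^4}\chi(t)$. For larger $t$, we have $\bar\chi(t)\le\rho^N$. Also $\chi\ge1/2$ on $[0,u_0/2]$. By maximality and equation 4,
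$$0\ge\int_0^\infty\frac{\chi(t)-\bar\chi(t)}{t^2}\,dt\ge cy^4-\frac{2y}{u_0}\rho^N .$$
Thus $N\le C(1+\log(1/y))$.

Taking $y^2=2^{-j}$, at most $C(j+1)$ entries have squares in $(2^{-j-1},2^{-j}]$. For $l\ge1$, it follows that at most $Cl^2$ entries have squares above $2^{-l}$, and that the others have total square at most $C'(l+1)2^{-l}$. The triangle inequality gives
$$D_n\le D_k+\sqrt{C'(l+1)2^{-l}}\qquad\text{whenever }k\ge Cl^2 .$$
The constants do not depend on $n$. Let $n\to\infty$ and take $l$ of order $\sqrt k$. ∎

### A.4 Proof of Theorem 3

*Proof.* The function $u-3\sin u/(2+\cos u)$ vanishes at 0 and has derivative $(1-\cos u)^2/(2+\cos u)^2$. It is therefore positive for $u>0$, which is the Cusa–Huygens inequality.

For $p\ge2/3$ we have $\phi(u)\ge(2+\cos u)/3$. Treating $\sin u\le0$ and $\sin u>0$ separately, we get
$$L'(u)=\theta\Big(u-\frac{\sin u}{\phi(u)}\Big)>0\qquad(u>0).$$
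So $L(u)>0$ for $u\ne0$.

Put $j=2$ if $p>2/3$, and $j=3$ if $p=2/3$. By equation 5, $L(u)\ge cu^{2j}$ for $|u|\le1$. Since $e^\Sigma-1\ge\Sigma\ge0$, restricting equation 6 to $t\le1$ gives
$$\gamma-D(\mathbf a)\ge c\sum_{i=1}^ka_i^{2j}\ge ck^{1-j}.$$
Together with $D_\infty\ge\gamma$, this also shows that $D_\infty=\gamma$.

Finally, $L(u)\le Cu^{2j}$ for all $u$, and $e^\Sigma-1\le\Sigma e^{\theta t^2/2}$. For equal weights, equation 6 then gives
$$\gamma-D(\mathbf a)\le Ck^{1-j}\int_0^\infty t^{2j-2}e^{-\sigma^2t^2/2}\,dt,$$
and the integral is finite when $\sigma>0$. ∎

### A.5 Proof of Theorem 4

*Proof.* For $p\ge2/3$, Theorem 3 gives $D_\infty=\gamma$ and $k^*=\infty$. Now let $p<2/3$. We construct a limiting maximizer and show that it is a finite sum.

**Step 1: a limiting maximizer.** Call $W=\sum_ia_iX_i+\sqrt w\,Z$ *admissible* if $\mathbf a\in\ell_2$ and $w\ge\sigma^2\|\mathbf a\|^2$. Every admissible $W$ satisfies
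$$\mathbb E|W|\le D_\infty\sqrt{\mathbb EW^2/v}.$$
To see this for finitely supported $\mathbf a$, append to $\sum a_ix_i$ a growing number of new terms, with equal weights of total square $(w-\sigma^2\|\mathbf a\|^2)/v$. These sums have variance $\mathbb EW^2$ and converge to $W$ in law. The general case follows by truncation.

Put $\lambda=D_\infty/(2v)$. Since $\sqrt z\le(1+z)/2$, every admissible $W$ satisfies
$$F(W):=\mathbb E|W|-\lambda\,\mathbb EW^2\le D_\infty/2 .$$

Let $\mathbf a^{(k)}$ attain $D_k$, with nonnegative nonincreasing entries. Along a subsequence, $\mathbf a^{(k)}$ converges coordinatewise to some $\mathbf a$ with $\|\mathbf a\|\le1$. Since $a_i^{(k)}\le i^{-1/2}$, for $N\ge t^2$ we have
$$\prod_{i>N}\phi(a_i^{(k)}t)=\exp\Big(-\frac{\theta t^2}2\sum_{i>N}(a_i^{(k)})^2+O(t^4/N)\Big).$$
Let $k\to\infty$ and then $N\to\infty$. The sums $\sum a_i^{(k)}x_i$ converge in law to the admissible variable $W^*$ with weights $\mathbf a$ and $w=v-\theta\|\mathbf a\|^2\ge\sigma^2$. We have $\mathbb E(W^*)^2=v$, and $\mathbb E|W^*|=D_\infty$ by uniform integrability. Hence $W^*$ maximizes $F$.

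Its characteristic function satisfies $|\chi(t)|\le e^{-\sigma^2t^2/2}$. Define
$$M_l=\int_0^\infty t^{2l-2}\chi(t)\,dt,\qquad l\ge1 .$$
The density $\pi^{-1}\int_0^\infty\chi(t)\cos(yt)\,dt$ of $W^*$ is entire in $y$ and is not constant. So there is a least $j\ge2$ with $M_j\ne0$. If $p>1/2$, then $\chi\ge0$ and $j=2$.

**Step 2: $\|\mathbf a\|=1$.** Suppose not. Then $w-\sigma^2\|\mathbf a\|^2=v(1-\|\mathbf a\|^2)>0$. For $s\in\mathbb R$ and $\nu\in\{0,1\}$, put
$$h(u)=e^{su^2/2}\phi(u)^\nu=\sum_{l\ge0}h_lu^{2l}.$$
For small $y$, replace $w$ by $w-sy^2$ and append the weight $\nu y$. The new variable is admissible. It has characteristic function $\chi(t)h(yt)$ and variance $v-2h_1y^2$.

The Taylor remainder of $h$ after degree $2j$ is $O(u^{2j+2}e^{|s|u^2/2})$ on the real line. By equation 4, the change in $F$ is therefore
$$2h_1\Big(\lambda-\frac{M_1}\pi\Big)y^2-\frac2\pi h_jM_j\,y^{2j}+O(y^{2j+2}),$$
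and it must be nonpositive. The choices $\nu=0$, $s=\pm1$ show that $\lambda=M_1/\pi$. Hence $h_jM_j\ge0$ for all $s,\nu$. The choice $\nu=0$, $s=1$ has $h_j>0$, so any choice with $h_j<0$ gives a contradiction.

*Case 1: $p>1/2$.* Here $j=2$. For $\nu=1$ and $s=\theta$, equation 5 gives $h_2=-\theta\delta/24<0$.

*Case 2: $p\le1/2$.* Let $H=(-1)^j\mathrm{He}_{2j}$, where $\mathrm{He}_n$ is the probabilists' Hermite polynomial, so that $H(0)>0$. For $\nu=1$ and $s>0$, the Hermite generating function gives
$$h_j=\frac{s^j}{(2j)!}\big(pH(0)+\theta H(s^{-1/2})\big).$$
We use Sonine's classical argument (Szegő, 1975). The equation $H''-zH'+2jH=0$ implies
$$\big(2jH^2+H'^2\big)'=2zH'^2 .$$
So $|H(z)|>H(0)$ at every positive critical point $z$. The polynomial $H$ has $j\ge2$ simple positive zeros and is negative between the first two. At its minimum point $z$ between them, $H(z)<-H(0)$. Since $\theta\ge p$, the choice $s=z^{-2}$ gives $h_j<0$.

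This proves $\|\mathbf a\|=1$. The same argument with $\mathbf a=\mathbf 0$ shows that $\sqrt v\,Z$ does not maximize $F$. Hence $D_\infty>\gamma$.

**Step 3: $\mathbf a$ has finite support.** For $a_i>0$, increase $a_i^2$ by $\eta$ and $w$ by $\sigma^2\eta$. This preserves admissibility for small $\eta$ of either sign. Let $\chi_i$ be the product defining $\chi$ with the factor $\phi(a_it)$ omitted. Differentiating $F$ at $\eta=0$ gives
$$\sigma^2M_1+\theta J_i=\pi\lambda v,\qquad J_i:=\int_0^\infty\chi_i(t)\,\frac{\sin a_it}{a_it}\,dt .$$
Thus $J_i$ has the same value for all $i$ with $a_i>0$.

Let $\psi(u)=\sin u/(u\phi(u))$. It is smooth on $[-1,1]$, and we write its Taylor series as $\sum_l\psi_lu^{2l}$. We have $\psi_0=1$ and $\psi_1=\delta/6>0$. Moreover,
$$\psi(u)=\frac{2\tan(u/2)}{u\,\big(1-(1-2p)\tan^2(u/2)\big)} .$$
The odd Taylor coefficients of the tangent are positive, so all $\psi_l$ are positive when $p\le1/2$. In both cases of Step 2, then, $\psi_{j-1}>0$.

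Suppose that infinitely many $a_i$ are positive. They tend to 0. For $t\le1/a_i$, the integrand of $J_i$ equals $\chi(t)\psi(a_it)$. Both $|\chi|$ and $|\chi_i|$ are at most $e^{-\sigma^2t^2/2}$, so the range $t>1/a_i$ contributes less than any power of $a_i$ to $J_i$ and to each $M_l$. Taylor's formula gives
$$J_i=M_1+\psi_{j-1}M_j\,a_i^{2j-2}+O(a_i^{2j}).$$
Since $\psi_{j-1}M_j\ne0$, this cannot be constant in $i$. So $\mathbf a$ is a finitely supported unit vector with $D(\mathbf a)=D_\infty$, and $k^*<\infty$.

**Proof of equation 2.** The lower bound follows from Jensen's inequality and Theorem 1.

For the upper bound, add one independent coordinate to the coupling of A.2. It consists of three standard jointly Gaussian variables with pairwise correlation $-1/2$. Their correlation operator is diagonal in the Hermite basis, with eigenvalues $(-1/2)^l$.

Take $f=\operatorname{sgn}(\mathbf a^\top\mathbf X+\sigma Z)$, and put $b_i=\mathbb E[fX_i]$ and $b_0=\mathbb E[fZ]$. Since $f$ is odd, every term in the expansion of the correlation is again nonpositive. Keeping the terms of degree one, as in equation 8, gives
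$$\frac{1+p}\theta\sum_{i\ge1}b_i^2+\frac32b_0^2\le1 .$$
Now apply Cauchy–Schwarz to $D(\mathbf a)=\sum_{i\ge1}a_ib_i+\sigma b_0$. ∎

### A.6 Proof of Theorem 5

*Proof.* Let $0<\delta\le1/4$, so that $\phi\ge1/6$. In this proof, constants depend only on $\sigma$. For a unit vector, write
$$\alpha=\max_i|a_i|,\qquad A_4=\sum_ia_i^4,\qquad A_6=\sum_ia_i^6 .$$
Then $A_4^2\le A_6\le\alpha^4$, the first inequality by Cauchy–Schwarz.

**Step 1: good vectors have small entries.** Let $L_0$ be the function $L$ at $p=2/3$. The derivative $\partial_\theta L=u^2/2-(1-\cos u)/\phi(u)$ is $O(u^4)$ uniformly in $u$ and $\delta$. Hence $|L-L_0|\le C\delta u^4$.

By A.4, $L_0\ge0$ everywhere and $L_0(u)\ge cu^6$ on $[0,1]$. Thus $1-e^{\Sigma}\le-\Sigma\le C\delta t^4-L_0(\alpha t)$, and equation 6 gives
$$D(\mathbf a)-\gamma\le C\delta-c\alpha^6 .$$
So $D(\mathbf a)\ge\gamma$ implies $\alpha=O(\delta^{1/6})$.

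**Step 2: an expansion.** Uniformly in real $u$,
$$L(u)=-\frac{\theta\delta}{24}u^4+\frac{u^6}{3240}+O(\delta u^6+u^8),\qquad|L(u)|\le C(\delta u^4+u^6).$$
Also $|e^\Sigma-1-\Sigma|\le\Sigma^2e^{\theta t^2/2}$ and $\Sigma^2\le C(\delta^2A_4^2t^8+A_6^2t^{12})$. Insert these estimates in equation 6 and evaluate the Gaussian integrals. Every unit vector satisfies
$$1080\,v^3\Big(\frac{D(\mathbf a)}\gamma-1\Big)=2z_0A_4-\big(1+O(\delta+\alpha^2)\big)A_6,\qquad z_0:=\frac{45}2\theta v\delta.\tag{10}$$

For $\lceil1/z_0\rceil$ equal weights, the right side is $(1+o(1))z_0^2$ as $\delta\to0$. For a vector attaining $D_\infty$, Step 1 and $A_6\ge A_4^2$ bound it above by $2z_0A_4-(1-o(1))A_4^2$. Comparing the two, we obtain
$$A_4\sim z_0\sim\frac52(1+3\sigma^2)\,\delta,\qquad\frac{D_\infty}\gamma-1\sim\frac{z_0^2}{1080\,v^3}\sim\frac{5\delta^2}{32(1+3\sigma^2)}.\tag{11}$$

For small $\delta$, a best equal-weight vector also exists, because the equal-weight values exceed $\gamma$ for some $k$ and tend to $\gamma$. The same comparison applies to it. Since it has $A_4=1/k$, the assertion about equal-magnitude rows follows.

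**Step 3: the shape of a maximizer.** Let $\mathbf a\in\mathbb R^{k^*}$ attain $D_\infty$. All $z_i=a_i^2$ are positive, by minimality of $k^*$. Let $\chi$ be the characteristic function of $\sum a_ix_i$, and define
$$\Psi(s)=\psi(\sqrt s)=-\frac2\theta\,\frac d{ds}\log\phi(\sqrt s),\qquad K(z)=\int_0^\infty\chi(t)\,\Psi(zt^2)\,dt .$$
On the simplex $\sum z_i=1$, the Gaussian factor of $\chi$ is fixed. By equation 4, the first-order condition says that all the values $K(z_i)$ are equal.

The function $\Psi$ and its first three derivatives are bounded on $[0,\infty)$, uniformly in $\delta$. This holds because $\phi\ge1/6$ and each derivative of $\cos\sqrt s$ is bounded there. Therefore
$$K''(z)=\Psi''(0)\int_0^\infty t^4\chi(t)\,dt+O(z).$$
By equation 5, $\Psi''(0)=-12\beta/\theta\to-1/90$. The integral is at least a positive constant, since $\chi(t)\ge\max(0,1-vt^2/2)$. By Step 1, $K$ is strictly concave on $[0,\alpha^2]$ for small $\delta$.

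It follows that the $z_i$ take at most two values. If they take two, the smaller value $z$ has $K'(z)>0$. Suppose that it occurs twice, and move those two coordinates to $z+\eta$ and $z-\eta$. The second derivative of $D$ at $\eta=0$ is $(2\theta/\pi)K'(z)>0$, which contradicts maximality.

Hence at least $k^*-1$ entries have magnitude $\alpha$, and
$$\frac1{k^*}\le A_4\le\alpha^2\le\frac1{k^*-1}.$$
With equation 11, this gives $k^*\sim1/z_0$ and proves equation 3. ∎
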